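# Optimal Smoothing for the Differentially Private Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bootstrapping mechanism smooths a private dataset of $n$ records over a domain $\Sigma$ and publishes $m$ independent draws from the result. We determine how much distortion $(\epsilon,\delta)$-differential privacy (DP) forces when the smoothing rule is arbitrary. For a workload $\mathcal F$ of bounded queries, the optimal worst-case bias is
$$\Theta\Big(\min\Big\{1,\ \frac{\sqrt{m\,\log(1/\delta)\,\log|\mathcal F|\,\log|\Sigma|}}{\epsilon n}\Big\}\Big)$$
for large domains, large workloads and small $\delta$. This holds for every bootstrap size down to $\tilde O(\epsilon n/\sqrt{\log|\Sigma|})$. At that size, bootstrapping attains the best error of any DP mechanism, up to logarithms in $n$, $|\mathcal F|$ and $1/\delta$. We also give a sharp closed-form privacy condition for additive smoothing, and show that additive smoothing is minimax optimal in total variation for large bootstraps.

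## 1. Introduction

A synthetic dataset lets a curator hand sensitive data to analysts without knowing their questions in advance. Resampling is among the simplest ways to make one. In *Delving into Bootstrapping for Differential Privacy* (Anonymous, n.d.), which we call the source paper, the curator adds $k$ fictitious records to every domain value and then draws $m$ records with replacement. Its main result, Theorem 2, is a sufficient condition for this procedure to be $(\epsilon,\delta)$-DP.

That condition requires $k$ to grow like $\sqrt m$. Even an exactly calibrated pseudocount adds $k|\Sigma|$ records, which swamp the data on a large domain. We therefore ask what the best smoothing rule can achieve when the bootstrapping step is left unchanged.

Our contributions are as follows. (1) We prove a privacy criterion for arbitrary smoothing rules, whose main condition is also necessary, and we calibrate the original mechanism sharply. (2) We construct rules whose bias grows like $\sqrt{\log|\Sigma|}$. They cover the small bootstrap sizes at which the total error has the optimal $(\log|\Sigma|)^{1/4}$ dependence. (3) We prove matching lower bounds against all smoothing rules, including the dependence on $m$ and $\delta$.

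## 2. Related Work

Wasserman and Zhou (2010) sample from a smoothed histogram under pure DP. The closest work to ours is that of Vithana et al. (2026), who mix the empirical distribution with a fixed public one. Their Theorem 4.1 gives the $(\epsilon,\delta)$ condition for $m$ draws as an explicit trinomial sum; see also the composition theorem of Ghazi and Issa (2024). Numerical calibration of additive smoothing is thus known. We add its order of growth in closed form, and we optimize over all rules rather than over linear mixtures.

Boedihardjo et al. (2022) sample from a nonlinear reweighting on the Boolean cube. They obtain pure DP for $o(\sqrt n)$ draws, with accuracy for data drawn from a bounded density. Raskhodnikova et al. (2021) and Cheu and Nayak (2024) study private sampling with accuracy measured against a population.

Our constructions regularize the query release game of Hsu et al. (2013). The simpler one is a logit equilibrium (McKelvey and Palfrey, 1995). The main one uses objective perturbation and its change of variables (Chaudhuri et al., 2011), together with sparse projection onto the simplex (Martins and Astudillo, 2016). Zou (2026) also controls privacy through the curvature of a softmax log-likelihood, for a different, sequential mechanism.

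Our lower bound follows Bun et al. (2014) in combining reconstruction with fingerprinting, and uses the fingerprinting identity of Dwork et al. (2015). The additional ingredient is a Hellinger bound that exploits the independence of the released records.

## 3. Problem Statement

Let $\Sigma$ be finite with $|\Sigma|\ge2$, and let $n\ge 2$. A dataset $D\in\Sigma^n$ has empirical distribution $p_D$. We write $D\sim D'$ when the two datasets differ in one record.

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for every event $E$ and all $D\sim D'$.

**Definition 2.** A *smoother* is any map $D\mapsto q_D$ from datasets to distributions on $\Sigma$. Its *$m$-bootstrap* publishes $m$ independent draws from $q_D$.

*Additive smoothing*, the rule of the source paper, is $q_D(x)=(np_D(x)+k)/N$ with $k>0$ and $N=n+k|\Sigma|$.

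A *workload* $\mathcal F$ is a finite nonempty family of functions $f:\Sigma\to[-1,1]$. Write $qf=\sum_xq(x)f(x)$ and
$$\operatorname{bias}_{\mathcal F}(q)=\max_D\max_{f\in\mathcal F}|q_Df-p_Df|.$$
Throughout, $0<\epsilon\le1$, $0<\delta\le1/e$, and
$$\Lambda=\log(1/\delta),\qquad S=\log|\Sigma|,\qquad L=\log(2|\mathcal F|).$$
The letters $c,C,c_0,C_1$ denote positive absolute constants, with $c_0$ sufficiently small.

The *error* of the released dataset $D^*$ is $\max_D\mathbb E\max_f|p_{D^*}f-p_Df|$. By Jensen's inequality and Hoeffding's lemma, it lies between the bias and the bias plus $\sqrt{2L/m}$.

We use the squared Hellinger distance $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, which is jointly convex, and the symmetrized divergence $J(P,Q)=\sum(P-Q)\log(P/Q)$. Recall that $H^2\le J$ and $\|P-Q\|_1^2\le J$.

## 4. Challenges of Optimal Smoothing

**Typical sets ignore variance.** Conditions (1) and (2) of the source paper together force
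$$m\le\frac{\epsilon^2(k+1)^2}{8\Lambda}.$$
Their proof allows every cell frequency the same deviation. However, cells with a large likelihood ratio are rarely drawn. The Hellinger distance accounts for this.

**Pseudocounts scale with the domain.** Additive smoothing gives weight $k|\Sigma|/N$ to the uniform distribution. When $k|\Sigma|\ge n$, even a single counting query has constant bias. Better privacy accounting cannot remove this effect.

**Small bootstraps are governed by tails.** When $m$ is well below $\epsilon n$, the variance of the privacy loss would permit very light smoothing. A few draws with large loss can still violate DP. We must suppress these without raising the variance.

## 5. Bootstrapping Mechanism with Optimal Smoothing

### 5.1. Algorithm and Main Results

We begin with a criterion that applies to every smoother.

**Theorem 1.** *Let $t=2\Lambda/\epsilon$.*

*(a) The $m$-bootstrap is $(\epsilon,\delta)$-DP if every ordered pair $D\sim D'$ satisfies*
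$$H^2(q_D,q_{D'})\le\frac{\epsilon^2}{160\,m\Lambda}\tag{1}$$
*and one of the following tail conditions:*
$$q_D\le e^{1/t}q_{D'}\quad\text{pointwise},\tag{2}$$
$$\sum_xq_D(x)^{1+\tau}q_{D'}(x)^{-\tau}\le2\quad\text{for some }\tau\ge t\log(11m).\tag{3}$$

*(b) Conversely, let $\delta\le c_0\epsilon^4$ and $m\ge\Lambda$. If the $m$-bootstrap is $(\epsilon,\delta)$-DP, then $H^2(q_D,q_{D'})\le C_1\epsilon^2/(m\Lambda)$ for all $D\sim D'$.*

For the original mechanism we obtain a two-sided condition at every $m$.

**Theorem 2.** *Consider additive smoothing and put*
$$\kappa=\min\Big\{m,\ \frac{4\Lambda}{\log(1+\epsilon N/(8m))}\Big\}.$$
*If $k\ge1$ and $\epsilon k\ge\kappa$, the $m$-bootstrap is $(\epsilon,\delta)$-DP. Conversely, if $|\Sigma|\ge3$ and $\delta\le c_0\epsilon^4$, then $(\epsilon,\delta)$-DP implies $1+\epsilon k\ge c\kappa$.*

Since $1/\log(1+u)\le1/2+1/u$, the pseudocount $k=34m\Lambda/(\epsilon^2n)$ suffices whenever $m\ge\epsilon n$. For $m=n$ it does not grow with $n$, whereas the source theorem needs $k+1\ge\sqrt{8n\Lambda}/\epsilon$.

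To handle large domains we change the smoothing step. Let $\mathcal G$ index the $2|\mathcal F|$ signed queries $\pm f$, and let $\Delta$ be the probability simplex on $\mathcal G$. Put $y_D=(p_Df)_{f\in\mathcal G}$. For $\theta\in\mathbb R^{\mathcal G}$ define the distribution
$$g_\theta(x)=\exp\Big(\sum_{f\in\mathcal G}\theta_ff(x)-A(\theta)\Big),$$
where $A(\theta)$ is the log-normalizer. Given an integer $T\ge1$ and $\gamma>0$, the mechanism is:

1. **Smoothing.** Let $Z_1,\dots,Z_T\in\mathbb R^{\mathcal G}$ have independent standard Gumbel coordinates. Let $(w_1,\dots,w_T)\in\Delta^T$ maximize
$$\sum_{i=1}^T\Big(\langle w_i,\gamma y_D+Z_i\rangle-\tfrac12\|w_i\|_2^2\Big)-\gamma^2A(\theta),\qquad\theta=\frac1\gamma\sum_{i=1}^Tw_i.\tag{4}$$
Set $q_D=\mathbb E_Z\,g_\theta$.
2. **Bootstrapping.** Draw $m$ independent records from $q_D$.

Here $q_D$ is a fixed function of $D$. To draw one record, solve (4) with fresh $Z$ and sample from $g_\theta$. The quadratic term makes the solution Lipschitz in the data, which gives (1). The Gumbel variables make each $w_i$ sparse and random, which gives (3). For $m\ge\epsilon n$, a simpler rule without perturbation suffices (Appendix C.1).

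**Theorem 3.** *Let $m_0=\epsilon n\min\{1,\sqrt{L/S}\,\log n\}$. For every workload $\mathcal F$ and every $m\ge m_0$, there is a smoother whose $m$-bootstrap is $(\epsilon,\delta)$-DP and for which*
$$\operatorname{bias}_{\mathcal F}(q)\le C\,\frac{\sqrt{m\Lambda LS}}{\epsilon n}.$$

The next theorem shows that no factor in this bound can be improved.

**Theorem 4.** *Let $\delta\le c_0\epsilon^4$ and $m\ge\Lambda$.*

*(a) Suppose also that $\delta\le n^{-2}$, $|\Sigma|\ge n^2$, $m\ge\epsilon n/S$ and $M\ge(2n)^4S^2$. There is a workload with $|\mathcal F|\le M$ such that every smoother with an $(\epsilon,\delta)$-DP $m$-bootstrap satisfies*
$$\operatorname{bias}_{\mathcal F}(q)\ge c\min\Big\{1,\frac{\sqrt{m\Lambda S\log M}}{\epsilon n}\Big\}.$$

*(b) For any $\Sigma$ and any $m\ge\epsilon n$, every smoother with an $(\epsilon,\delta)$-DP $m$-bootstrap satisfies*
$$\max_D\|q_D-p_D\|_1\ge c\min\Big\{1,\frac{|\Sigma|m\Lambda}{\epsilon^2n^2}\Big\}.$$

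Additive smoothing has $\|q_D-p_D\|_1\le2k|\Sigma|/N$. With $k=34m\Lambda/(\epsilon^2n)$ it therefore attains (b). All proofs are in the appendix.

*Table 1. Order of the worst-case bias for $m\ge\epsilon n$, truncated at 1.*

| Source theorem, at best | Additive smoothing (Theorem 2) | Optimal smoothing (Theorems 3, 4) |
|---|---|---|
| $\lvert\Sigma\rvert\sqrt{m\Lambda}/(\epsilon n)$ | $\lvert\Sigma\rvert m\Lambda/(\epsilon n)^2$ | $\sqrt{m\Lambda LS}/(\epsilon n)$ |

### 5.2. Connection to Private Multiplicative Weights

Balancing bias against sampling error gives the following.

**Corollary 5.** *For every workload, some $(\epsilon,\delta)$-DP bootstrap of size $\lceil m_0\rceil$ has error at most*
$$C\sqrt{\frac{\Lambda L\min\{S,\sqrt{LS}\log n\}}{\epsilon n}}.$$

*Proof.* Put $\beta=m_0/(\epsilon n)$, so that $\beta^2S\ge c$. The claimed bound is $C\sqrt{\beta\Lambda LS/(\epsilon n)}$, which is trivial if $m_0<1$. Otherwise $m\le2m_0$, and Theorem 3 bounds the bias. The sampling term satisfies $L/m\le L/(\beta\epsilon n)\le C\beta LS/(\epsilon n)$. ∎

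Unrestricted DP mechanisms achieve error of order $\sqrt{L\sqrt{S\Lambda}/(\epsilon n)}$ (Hardt and Rothblum, 2010; Gupta et al., 2012), and this is optimal for large workloads (Lyu and Talwar, 2025). Corollary 5 comes within a factor $(L\Lambda)^{1/4}\sqrt{\log n}$ of that rate, with no loss in $S$. For marginals of fixed order on $\{0,1\}^d$, bootstrapping thus reaches error $\alpha$ with $n=\tilde O(\sqrt d/(\epsilon\alpha^2))$.

An unrestricted mechanism can publish any number of records at the optimal error. Theorem 4(a) shows that a bootstrap cannot. At $m=n$ it loses a factor of order $(S\Lambda)^{1/4}/\sqrt\epsilon$, as long as its error is below a small constant. Our lower bound therefore does not follow from lower bounds for general DP mechanisms.

### 5.3. Utility for Estimating Data Distribution

Let the records be i.i.d. on $[0,1]^d$ with cdf $F$ and marginal densities at most $b$. Round each coordinate up to the grid $\{1/n,\dots,1\}$, and let $\mathcal F$ consist of the indicators of lower orthants at grid points. Then $|\Sigma|=|\mathcal F|=n^d$.

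On the grid, the empirical cdf has expected maximum error at most $\sqrt{2L/n}$. Passing from the grid to the cube costs at most $db/n$. By Corollary 5, the cdf $F^*$ of the released records satisfies
$$\mathbb E\sup_x|F^*(x)-F(x)|\le Cd\log n\sqrt{\frac{\Lambda}{\epsilon n}}+\frac{db}{n}.$$
For fixed $\epsilon$, this is the minimax rate $n^{-1/2}$ up to logarithms, in every dimension. Theorem 6 of the source paper states the rate $\sqrt{\log n}\,n^{-4/(d+4)}$, which is polynomially slower for $d>4$. For $d<4$ that rate would beat the minimax rate, so it cannot hold as stated.

## 6. Conclusion

We have determined the optimal worst-case bias of the private bootstrap up to constants, for $m\ge m_0$ and under the assumptions of Theorem 4. We do not determine it for $m<m_0$, and we do not know whether the factor $\sqrt L\log n$ in $m_0$ is needed. Our smoothers assume exact solutions of concave programs whose size grows with $|\Sigma|$.

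## References

Anonymous. Delving into bootstrapping for differential privacy. Manuscript, n.d.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Private sampling: a noiseless approach for generating differentially private synthetic data. *SIAM J. Math. Data Sci.*, 2022.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

A. Cheu and D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512, 2024.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

E. Ghazi and I. Issa. Total variation meets differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 2024.

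A. Gupta, A. Roth, and J. Ullman. Iterative constructions and private data release. *TCC*, 2012.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

J. Hsu, A. Roth, and J. Ullman. Differential privacy for the analyst via private equilibrium computation. *STOC*, 2013.

A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.

X. Lyu and K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. *STOC*, 2025.

A. Martins and R. Astudillo. From softmax to sparsemax. *ICML*, 2016.

R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.*, 1995.

S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. *NeurIPS*, 2021.

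S. Vithana, S. Jung, H. Hu, V. Cadambe, F. Calmon, and H. Jeong. Optimal domain-aware privacy mechanisms for synthetic data generation. arXiv:2607.18021, 2026.

L. Wasserman and S. Zhou. A statistical framework for differential privacy. *JASA*, 2010.

Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

## A. Proof of Theorem 1

Write $P=q_D$ and $Q=q_{D'}$.

**Part (a).** It suffices to show that the privacy loss $\sum_{i\le m}\log(P/Q)(x_i)$ exceeds $\epsilon$ with probability at most $\delta$ under $P^m$. Either tail condition implies $P\ll Q$. Let $R=P/Q$ and
$$\psi(R)=R^{1+t}-1-(1+t)(R-1),$$
so that $\mathbb E_PR^t=1+\mathbb E_Q\psi(R)$.

On $[0,e^{1/t}]$ we have $\psi''\le2et^2$. Hence on this interval
$$\psi(R)\le et^2(R-1)^2\le20t^2(\sqrt R-1)^2.$$
Under (2), no larger value of $R$ occurs. Under (3), larger values satisfy $\psi(R)\le R^{1+t}\le e^{1-\tau/t}R^{1+\tau}$, so they contribute at most $2e/(11m)\le1/(2m)$. By (1) and $\Lambda\ge1$,
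$$\mathbb E_PR^t\le1+\frac{\Lambda}{2m}+\frac1{2m}\le e^{\Lambda/m}.$$
Markov's inequality bounds the required probability by $e^{\Lambda-t\epsilon}=\delta$. ∎

For the converse we split the output into blocks.

**Lemma 1.** *Suppose the $m$-bootstrap is $(\epsilon,\delta)$-DP, $\delta\le(\epsilon/2)^4$ and $jm'\le m$. If $P^{m'}\ge e^{2\epsilon/j}Q^{m'}$ pointwise on $E\subseteq\Sigma^{m'}$, then $P^{m'}(E)^j\le\delta^{3/4}$.*

*Proof.* Apply DP to the event that $j$ disjoint blocks all lie in $E$. This gives $P^{m'}(E)^j\le e^{-\epsilon}P^{m'}(E)^j+\delta$. Hence $P^{m'}(E)^j\le2\delta/\epsilon\le\delta^{3/4}$. ∎

**Part (b).** Let $j_0=\lfloor\Lambda\rfloor$, $m'=\lfloor m/j_0\rfloor\ge m/(2\Lambda)$ and $\ell=\log(P^{m'}/Q^{m'})$. Where $\ell>0$,
$$\big(\sqrt{P^{m'}}-\sqrt{Q^{m'}}\big)^2\le P^{m'}\min\{1,\ell^2/4\},$$
and telescoping gives
$$\min\{1,\ell^2/4\}\le\frac{\epsilon^2}{j_0^2}+\sum_{j=2}^{j_0}\Big(\frac{\epsilon^2}{(j-1)^2}-\frac{\epsilon^2}{j^2}\Big)\mathbf 1\{\ell\ge2\epsilon/j\}+\mathbf 1\{\ell\ge2\epsilon\}.$$
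By Lemma 1, the region $\ell>0$ contributes to $H^2(P^{m'},Q^{m'})$ at most
$$\frac{\epsilon^2}{j_0^2}+8\epsilon^2\sum_{j=2}^{j_0}j^{-3}e^{-3\Lambda/(4j)}+\delta^{3/4}\le\frac{C\epsilon^2}{\Lambda^2}.$$
Here each summand is at most $C\Lambda^{-3}$, and $\delta^{3/4}\le\epsilon^2e^{-\Lambda/4}$. The region $\ell<0$ is handled by exchanging $P$ and $Q$.

Thus $h':=H^2(P^{m'},Q^{m'})\le C\epsilon^2/\Lambda^2$, and $h'\le1$ when $c_0$ is small. Since $1-h'/2=(1-H^2(P,Q)/2)^{m'}$, we obtain $H^2(P,Q)\le2h'/m'\le C_1\epsilon^2/(m\Lambda)$. ∎

## B. Proof of Theorem 2

**Sufficiency.** Adjacent smoothed datasets differ in two cells, with counts $(a+1,a')$ and $(a,a'+1)$, where $a,a'\ge k\ge1$. Using $\log(1+1/a)\le1/a$, the loss $\ell$ of one draw satisfies
$$|\ell|\le\frac1k,\qquad\mathbb E\ell\le J(q_D,q_{D'})\le\frac2{kN},\qquad\mathbb E\ell^2\le\frac4{kN}.$$
If $\epsilon k\ge m$, the total loss never exceeds $\epsilon$. Otherwise
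$$\epsilon k\ge\frac{4\Lambda}{\log(1+\epsilon N/(8m))}\ge\frac{32m\Lambda}{\epsilon N},$$
so $m\mathbb E\ell\le\epsilon/2$.

Bennett's inequality (Boucheron et al., 2013, Theorem 2.9) implies that independent variables $X_i\le b$ with $\sum\mathbb EX_i^2\le v$ satisfy
$$\Pr\Big[\sum(X_i-\mathbb EX_i)\ge u\Big]\le\exp\Big(-\frac u{2b}\log\Big(1+\frac{bu}v\Big)\Big).$$
With $b=1/k$, $v=4m/(kN)$ and $u=\epsilon/2$, the right side is at most $\delta$.

**Necessity.** Put the $n-1$ common records on a third domain value. The two affected cells then have probabilities $(k+1,k)/N$ under $P$ and $(k,k+1)/N$ under $Q$. Let $j=\lceil2\epsilon(k+1)\rceil\le3(1+\epsilon k)$. It suffices to show $j\ge c\kappa$, and we may assume $j\le m$.

Set $m'=\min\{\lfloor m/j\rfloor,\lfloor N/(2k+1)\rfloor\}\ge1$. Let $E$ be the event that a block of $m'$ draws hits the first cell exactly once and never hits the second. On $E$ the likelihood ratio is $1+1/k\ge e^{2\epsilon/j}$. Moreover,
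$$P^{m'}(E)=\frac{m'(k+1)}N\Big(1-\frac{2k+1}N\Big)^{m'-1}\ge\min\Big\{\frac{m(k+1)}{2ejN},\frac1{4e}\Big\}.$$

Let $u=\max\{1,\epsilon N/m\}$. If $\epsilon(k+1)\ge1$, then $j\le3\epsilon(k+1)$ and $P^{m'}(E)\ge1/(17u)$. Otherwise $j\le2$ and $P^{m'}(E)\ge\epsilon/(17u)$. In both cases Lemma 1 gives $\epsilon^2(17u)^{-j}\le\delta^{3/4}\le\epsilon^2\delta^{1/4}$, that is,
$$j\log(17u)\ge\Lambda/4.$$
This proves $j\ge c\kappa$ when $m\le\epsilon N$, and also when $\epsilon N<m<\Lambda$.

In the remaining case, $m>\epsilon N$ and $m\ge\Lambda$, so $\kappa\le Cm\Lambda/(\epsilon N)$. We have
$$H^2(P,Q)=\frac{2(\sqrt{k+1}-\sqrt k)^2}{N}\ge\frac1{2(k+1)N}.$$
Theorem 1(b) now gives $j\ge\epsilon(k+1)\ge cm\Lambda/(\epsilon N)$. ∎

## C. Proof of Theorem 3

Let $\mu(\theta)=\nabla A(\theta)=(g_\theta f)_{f\in\mathcal G}$. We use two facts:
$$\langle\theta-\theta',\mu(\theta)-\mu(\theta')\rangle=J(g_\theta,g_{\theta'})\ge\|\mu(\theta)-\mu(\theta')\|_\infty^2,\tag{5}$$
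$$\langle\theta,y_D-\mu(\theta)\rangle\le S.\tag{6}$$
The inequality in (5) follows from $\|P-Q\|_1^2\le J$. For (6), note that $\langle\theta,y_D\rangle\le A(\theta)$ and that $A(\theta)-\langle\theta,\mu(\theta)\rangle$ is the entropy of $g_\theta$.

Below, $y=y_D$ and $r=y-\mu(\theta)$. Primes denote the same objects for an adjacent $D'$, so $\|y-y'\|_\infty\le2/n$.

### C.1. The case $m\ge\epsilon n$

For $B,\gamma>0$, let $w\in\Delta$ maximize the strictly concave function
$$B\langle w,y\rangle-A(Bw)-\frac B\gamma\sum_fw_f\log w_f.$$
Put $\theta=Bw$ and $q_D=g_\theta$. The optimality condition is $w_f\propto e^{\gamma r_f}$. Hence, by (6),
$$\max_fr_f\le\langle w,r\rangle+L/\gamma\le S/B+L/\gamma.$$

Also $J(w,w')=\gamma\langle w-w',r-r'\rangle$. With $u=\|w-w'\|_1$, the identity in (5) gives
$$\frac{J(q_D,q_{D'})}B+\frac{u^2}\gamma\le\langle w-w',y-y'\rangle\le\frac{2u}n.$$
It follows that $u\le2\gamma/n$ and $J(q_D,q_{D'})\le B\gamma/n^2$. Moreover, $|\log(q_D/q_{D'})|\le2Bu\le4B\gamma/n$.

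Choose $B\gamma=\epsilon^2n^2/(160m\Lambda)$ and $B/\gamma=S/L$. Then (1) holds, and (2) holds because $m\ge\epsilon n$. The bias is at most $2\sqrt{LS/(B\gamma)}$, as required.

### C.2. The case $m_0\le m<\epsilon n$

In this case $m\ge\epsilon n\sqrt{L/S}\log n$. We use (4) with
$$T=\Big\lfloor\frac{\epsilon^2n^2}{11200\,m\Lambda}\Big\rfloor,\qquad\gamma=\sqrt{TL/S}.$$
If $T=0$, a constant smoother satisfies the theorem, so assume $T\ge1$.

The objective (4) is strictly concave for every $y\in\mathbb R^{\mathcal G}$. Its maximizer is characterized by
$$w_i=\Pi(V_i),\qquad V_i=\gamma(y-\mu(\theta))+Z_i,\tag{7}$$
where $\Pi$ is the Euclidean projection onto $\Delta$. We have $\Pi(v)_f=(v_f-\nu)_+$ for a threshold $\nu\ge\max_fv_f-1$, and
$$\|\Pi v-\Pi v'\|_2^2\le\langle\Pi v-\Pi v',v-v'\rangle.\tag{8}$$
Let $E_i$ be the support of $w_i$, and let $K=\sum_i|E_i|$.

**Lemma 2 (Sparsity).** *For every $y$, $\mathbb Ee^{K/(50T)}\le2$. In particular $\mathbb EK\le35T$.*

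*Proof.* Fix $i$. Let $\bar w,\bar\theta,\bar\mu$ describe the solution of (4) with the vector $w_i$ deleted. They are independent of $Z_i$. Summing (8) over the other indices gives
$$\langle\gamma(\theta-\bar\theta)-w_i,\ \mu-\bar\mu\rangle\le0.$$
By (5), $\gamma\|\mu-\bar\mu\|_\infty^2\le\langle w_i,\mu-\bar\mu\rangle\le\|\mu-\bar\mu\|_\infty$. So $V_i$ is within 1, in sup norm, of $a+Z_i$, where $a=\gamma(y-\bar\mu)$. Every $f\in E_i$ therefore has $a_f+Z_{if}\ge\max_g(a_g+Z_{ig})-3$.

Condition on $a$. The variables $\xi_f=e^{-a_f-Z_{if}}$ are independent exponentials with rates $e^{a_f}$. Let $\xi_*$ be their minimum, so that $U=\xi_*\sum_fe^{a_f}$ is a standard exponential. Given $\xi_*$ and its index, the other variables are independent. By memorylessness, each lies below $e^3\xi_*$ with probability at most $20e^{a_f}\xi_*$. For $\lambda=1/50$, this gives
$$\mathbb Ee^{\lambda|E_i|}\le e^\lambda\,\mathbb Ee^{20(e^\lambda-1)U}=\frac{e^\lambda}{1-20(e^\lambda-1)}\le2.$$
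By convexity, $e^{\lambda K/T}\le T^{-1}\sum_ie^{\lambda|E_i|}$. This proves the first claim, and Jensen's inequality gives the second. ∎

**Lemma 3 (Likelihood).** *For every $y\in\mathbb R^{\mathcal G}$, the law of $w=(w_1,\dots,w_T)$ has density*
$$\pi_y(w)=\prod_{i=1}^T\prod_{f\in E_i}\frac{e^{a_f-w_{if}}}{\sum_{g\in\mathcal G}e^{a_g-w_{ig}}},\qquad a=\gamma(y-\mu(\theta)),$$
*with respect to a measure that does not depend on $y$.*

*Proof.* Define
$$\Psi(V)_i=V_i+\gamma\mu\Big(\gamma^{-1}\sum_j\Pi(V_j)\Big).$$
This map is Lipschitz and does not involve $y$. Equation (7) says that $\Psi(V)_i=\gamma y+Z_i$. It has exactly one solution for every right side, so $\Psi$ is a bijection. By the change of variables formula for Lipschitz bijections, $V$ has Lebesgue density
$$|\det\nabla\Psi(V)|\prod_{i,f}\phi(V_{if}-a_f),\qquad\phi(z)=e^{-z-e^{-z}}.$$
Outside a null set, $\nabla\Pi(V_i)$ depends only on $E_i$. The determinant is therefore a function of $w$ alone.

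Fix the supports $E_i$. Parametrize $V_i$ linearly by the point $w_i$ in its face of $\Delta$, the threshold $\nu$, and the coordinates $V_{if}\le\nu$ for $f\notin E_i$. For $f\in E_i$ we have $V_{if}=w_{if}+\nu$. Fixing $w$ fixes $a$. Since the Gumbel cdf is $e^{-e^{-z}}$, integrating out the other coordinates of $V_i$ gives
$$\int_{\mathbb R}\Big(\prod_{f\in E_i}e^{a_f-w_{if}-\nu}\Big)\exp\Big(-e^{-\nu}\sum_ge^{a_g-w_{ig}}\Big)d\nu=(|E_i|-1)!\prod_{f\in E_i}\frac{e^{a_f-w_{if}}}{\sum_ge^{a_g-w_{ig}}}.$$
The determinant, the factorials and the constant Jacobians of the parametrization do not depend on $y$. We absorb them into the reference measure. ∎

We now check the bias and conditions (1) and (3).

**Bias.** Since $w_i$ is supported on coordinates within 1 of $\max_fV_{if}$, we have $\langle w_i,V_i\rangle\ge\max_fV_{if}-1$. Hence
$$\gamma\max_fr_f\le\gamma\langle w_i,r\rangle+1+2\|Z_i\|_\infty.$$
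Gumbel variables have exponential tails, so $\mathbb E\|Z_i\|_\infty\le CL$. Averaging over $i$ and using (6),
$$\max_{f\in\mathcal F}|q_Df-p_Df|\le\mathbb E\max_{f\in\mathcal G}r_f\le\frac{\gamma S}T+\frac{CL}\gamma\le C\sqrt{\frac{LS}T}.$$
This is the claimed bound.

**Condition (1).** Use the same $Z$ for $D$ and $D'$. Summing (8) over $i$ and applying (5) gives
$$\|w-w'\|_2^2+\gamma^2J(g_\theta,g_{\theta'})\le\gamma\sum_i\langle w_i-w_i',y-y'\rangle\le\frac{2\gamma}n\sqrt{K+K'}\,\|w-w'\|_2.$$
Thus $J(g_\theta,g_{\theta'})\le(K+K')/n^2$. By joint convexity of $H^2$ and Lemma 2,
$$H^2(q_D,q_{D'})\le\frac{70T}{n^2}\le\frac{\epsilon^2}{160m\Lambda}.$$

**Condition (3).** For fixed $w$, let $\ell(s)=\log\pi_{y+s(y'-y)}(w)$, $X=\ell(0)-\ell(1)$ and $\rho=2\gamma/n$. Each of the $K$ factors in Lemma 3 is a softmax probability. The second derivative of its logarithm is minus a variance of the coordinates of $\gamma(y'-y)$, so $\ell''\ge-K\rho^2$.

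By convexity of $\ell(s)+K\rho^2s^2/2$, for $s\ge1$,
$$\ell(-s)\ge\ell(0)+sX-K\rho^2s(s+1)/2\ge\ell(0)+sX-K\rho^2s^2.$$
Since $e^{\ell(-s)}$ is a probability density, $\mathbb E_ye^{sX-K\rho^2s^2}\le1$.

Set $\tau=n/(\gamma\sqrt{800T})$. Our parameter choices and $m<n$ give
$$\tau=\frac{n\sqrt{S/L}}{\sqrt{800}\,T}\ge395\,\frac\Lambda\epsilon\log n\ge t\log(11m).$$
Take $s=2\tau$, so that $\rho^2s^2=1/(50T)$. Cauchy–Schwarz and Lemma 2 yield
$$\int\pi_y^{1+\tau}\pi_{y'}^{-\tau}=\mathbb E_ye^{\tau X}\le\big(\mathbb E_ye^{K/(50T)}\big)^{1/2}\le2.$$
A record is drawn from $g_\theta$, which depends on the data only through $w$. The function $(u,v)\mapsto u^{1+\tau}v^{-\tau}$ is jointly convex and homogeneous, so the data processing inequality gives (3). Theorem 1(a) completes the proof. ∎

## D. Proof of Theorem 4

By Theorem 1(b), adjacent datasets satisfy $H^2(q_D,q_{D'})\le h:=C_1\epsilon^2/(m\Lambda)$. Taking $c_0$ small makes $\Lambda$ as large a constant as we need.

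We use the following weak form of a result of Litvak et al. (2005), and include a proof.

**Lemma 4.** *For integers $1\le s\le I$, there is a set $\mathcal A\subseteq\{\pm1\}^I$ with $|\mathcal A|\le4\cdot11^sI^2$ such that*
$$\max_{a\in\mathcal A}\langle a,v\rangle\ge\tfrac16\sqrt{s/I}\,\|v\|_1\quad\text{for all }v\in\mathbb R^I.$$

*Proof.* Let $\eta=\frac16\sqrt{s/I}$, and fix $v$ with $\|v\|_1=1$. Split the coordinates into $s$ groups of size at most $2I/s$. For uniform signs $a$ and each group $G$, the Paley–Zygmund inequality and symmetry give
$$\Pr\big[\langle a_G,v_G\rangle\ge\|v_G\|_2/2\big]\ge3/32>1/11.$$
So with probability at least $11^{-s}$ we have $\langle a,v\rangle\ge\frac12\sum_G\|v_G\|_2\ge2\eta$.

The $\ell_1$ unit sphere has an $\eta$-net in $\ell_1$ of size at most $(1+2/\eta)^I\le e^{3I^2}$. Draw $4\cdot11^sI^2$ independent sign vectors. For a given net point, all of them fail with probability at most $e^{-4I^2}$. Hence some draw serves every net point. Passing from the net to the sphere loses at most $\eta$. ∎

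**Part (a).** Let $d=\lfloor\frac12\log_2|\Sigma|\rfloor$, so that $S/3\le d\le S$. Let $I=\lceil400hn^2/d\rceil$. Since $m\ge\epsilon n/S$, we have $400hn/d\le1200C_1/\Lambda\le1$, so $I\le n$. We may therefore identify $[I]\times\{\pm1\}^d$ with a subset of $\Sigma$.

*The workload.* Define $\chi_{ji}(x)=z_i$ if $x=(j,z)$, and $\chi_{ji}(x)=0$ otherwise. Take $\mathcal A$ from Lemma 4 with $s=\min\{I,\lfloor\log M/(2\log11)\rfloor\}\ge1$, and set
$$\mathcal F=\Big\{\sum_ja_j\chi_{ji}:\ a\in\mathcal A,\ i\in[d]\Big\}.$$
These queries take values in $[-1,1]$, and $|\mathcal F|\le4\sqrt M\,n^2S\le M$.

*The data.* Split the $n$ positions into $I$ clusters of sizes $n_j\le2n/I$, and let $j(l)$ be the cluster of position $l$. Draw independent $u_{ji}$ uniformly from $[-1,1]$. Record $l$ is $(j(l),X_l)$, where, given $u$, the $X_{li}$ are independent signs with means $u_{j(l)i}$. Put
$$v_{ji}=(q_D-p_D)\chi_{ji},\qquad\varphi_l=\sum_i(X_{li}-u_{j(l)i})\chi_{j(l)i},\qquad W=\sum_l\mathbb E\,q_D\varphi_l.$$

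*Accuracy makes $W$ large.* Fix $j,i$, and let $G(z)=\mathbb E[q_D\chi_{ji}\mid u_{ji}=z]$, a polynomial in $z$. Differentiating the product law gives
$$\mathbb E\Big[q_D\chi_{ji}\sum_{l:j(l)=j}(X_{li}-z)\ \Big|\ u_{ji}=z\Big]=(1-z^2)G'(z).$$
Integrating by parts, the average over $z$ equals $2\mathbb E[u_{ji}\,q_D\chi_{ji}]$. This is at least $2n_j/(3n)-2\mathbb E|v_{ji}|$. Summing over $j$ and $i$,
$$W\ge\frac{2d}3-2\,\mathbb E\sum_{j,i}|v_{ji}|.\tag{9}$$

*Privacy makes $W$ small.* Let $D^l$ be $D$ with record $l$ redrawn given $u$. Let $\omega_j=\mathbb E\,q_D(\{j\}\times\{\pm1\}^d)$, so that $\sum_j\omega_j\le1$. Given $u$ and $D^l$, the coefficients of $\varphi_l$ are independent and centered, with variance at most 1. Therefore
$$\mathbb E\,q_{D^l}\varphi_l=0,\qquad\mathbb E\,q_{D^l}\varphi_l^2\le d\,\omega_{j(l)}.$$
A single draw is $(\epsilon,\delta)$-DP and $|\varphi_l|\le2d$, so $q_D\varphi_l^2\le e\,q_{D^l}\varphi_l^2+4d^2\delta$. Cauchy–Schwarz gives $|(P-Q)\varphi|^2\le2H^2(P,Q)\,(P+Q)\varphi^2$ for all $P,Q,\varphi$. Hence
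$$\mathbb E\,q_D\varphi_l\le\sqrt{8h(d\,\omega_{j(l)}+d^2\delta)}.$$
Now $\sum_l\omega_{j(l)}\le2n/I$, $\delta\le n^{-2}$ and $h\le C_1/\Lambda^2\le1/200$. A second use of Cauchy–Schwarz gives
$$W\le d\sqrt{\frac{16hn^2}{dI}+8hn^2\delta}\le d\sqrt{0.08}\le\frac d3.\tag{10}$$

By (9) and (10), $\mathbb E\sum_{j,i}|v_{ji}|\ge d/6$. So some dataset and some $i$ have $\sum_j|v_{ji}|\ge1/6$. Lemma 4 then gives
$$\operatorname{bias}_{\mathcal F}(q)\ge\tfrac1{36}\sqrt{s/I}.$$
If $s=I$, this is a constant. Otherwise $I\ge2$, so $I\le800hn^2/d$, and $s\ge c\log M$. Substituting the value of $h$ and using $d\ge S/3$ proves (a).

**Part (b).** Let $b=\min\{n,\lfloor1/(16hn)\rfloor\}$. Then $b\ge1$, because $m\ge\epsilon n$ and $\Lambda$ is large. Let $s=\min\{|\Sigma|-1,\lfloor n/b\rfloor\}$, and reserve $s$ disjoint blocks of $b$ positions.

For $z\in\{0,1\}^s$, form a dataset by filling block $j$ with the $j$th domain value when $z_j=1$. All other positions hold the last domain value. Flipping $z_j$ changes $b$ records. By the triangle inequality for $H$, it changes $\sqrt{q_D(j)}$ by at most $b\sqrt h\le\frac14\sqrt{b/n}$.

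Thus, if $q_D(j)\le b/(4n)$ when $z_j=0$, then $q_D(j)\le9b/(16n)$ when $z_j=1$. In all cases, the errors in cell $j$ for the two datasets sum to at least $b/(4n)$. Averaging over $z$ and summing over $j$ gives
$$\max_D\|q_D-p_D\|_1\ge\frac{sb}{8n}\ge c\min\Big\{1,\frac{|\Sigma|}{hn^2}\Big\},$$
which is (b). ∎
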